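# Minimax recovery of absolute abundances from compositional data in sparse Markov random fields

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Microbes interact through their absolute abundances, but sequencing reports only proportions. Existing theory bridges this gap by averaging over taxa, which requires weak dependence and fails for communities with alternative states. We show that sparsity of the network can replace weak dependence. Suppose that the absolute abundances of $p$ taxa follow a Markov random field on an unknown graph in which most degrees are bounded. From $n$ compositions we recover the log total abundance of each sample, up to one common constant, with truncated mean squared error of order $1/p+(\log p)/n$, and we prove that this rate is minimax. When taxa can be absent, the interactions may have any functional form. Without zeros, the rate holds for finite-dimensional families of bounded interactions, and consistency holds for Hölder classes. We also give procedures for network recovery and differential network testing with familywise error control.

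*Some key words:* Compositional data; Differential network; Microbial load; Minimax rate; Normalization.

## 1. INTRODUCTION

### 1.1. *Microbial networks and relative abundances*

Let $W=(W_1,\ldots,W_p)$ be the absolute abundances of $p$ taxa. A sequencing study observes the composition $R=W/\sum_jW_j$, and the total $\sum_jW_j$, called the load, is lost. Cai et al. (2019) identified this constraint and the frequency of zeros as the two obstacles to comparing microbial networks. They dichotomized $R$ and developed two-sample tests under an Ising model. Every dichotomized coordinate still depends on the load, however, so the network being tested need not be the network of $W$. Measured loads vary substantially between hosts and change the inferred associations (Vandeputte et al., 2017).

Methods that target $W$ mostly rely on the centred log-ratio transformation (Kurtz et al., 2015). Cao et al. (2019) justified it for sparse covariance matrices, and Zhang et al. (2023) for sparse precision matrices with bounded spectrum. The transformation treats the average log abundance as constant across samples. This average has variance at most $\phi_{\max}/p$, where $\phi_{\max}$ is the largest eigenvalue of the covariance matrix of $\log W$. Other normalizations require most taxa, or a reference set, to be stable (Robinson & Oshlack, 2010; Brill et al., 2022).

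A sparse Markov random field need not have either property. Strong local interactions can create alternative community states between which all taxa move together, and then $\phi_{\max}$ is of order $p$. Alternative states have been reported in the human gut (Lahti et al., 2014).

### 1.2. *Recovering the load*

Given $n$ independent compositions, we ask whether the log loads $T_i=\log\sum_jW_{ij}$ can be recovered from the sole knowledge that the network is sparse and regular. Some restriction is necessary, since otherwise no consistent estimator exists (Nixon et al., 2022).

The unit of abundance is never identifiable, so we use the loss

$$
\ell(\hat T,T)=\min_{c\in\mathbb R}\frac1n\sum_{i=1}^n\min\{1,(\hat T_i-T_i-c)^2\}. \tag{1}
$$

A small loss means that $e^{\hat T_i}R_i$ reproduces every coordinate of $W_i$ with small relative error, in a common unit, for most samples.

### 1.3. *Contribution of this paper*

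Theorems 1 and 2 show that the minimax risk is of order

$$
\min\left(1,\ \frac1p+\frac{\log p}{n}\right). \tag{2}
$$

No correlation decay, eigenvalue bound or reference set is assumed. Uniformly consistent recovery is therefore possible exactly when $p\to\infty$ and $\log p=o(n)$. In contrast, every normalization that treats samples one at a time has maximum risk bounded away from zero. To our knowledge, neither the possibility of recovery under strong dependence nor the rate (2) was known.

The underlying observation is that the conditional law of a taxon given its neighbours is the same in every community state, whereas its marginal law is not. A bounded regression function cannot commute with a common shift of its arguments. Hence nodewise regressions can fit all samples simultaneously only if the samples are on the same scale. Theorems 3 and 4 give network inference on the absolute scale.

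Several tools are borrowed. The minimax comparison of candidates follows Birgé (2006) and Audibert & Catoni (2011). The proofs use coding sets (Besag, 1974) and a small-ball argument (Mendelson, 2015). Searching over conditioning sets is in the spirit of Bresler et al. (2013), and Xiao et al. (2017) inferred interactions by comparing communities with different taxa present.

## 2. ESTIMATION OF LOADS AND NETWORKS

### 2.1. *Notation and set-up*

Write $Z_j=\log W_j\in[-\infty,\infty)$ and $Y_j=\log R_j=Z_j-T$. If $W=0$, set $R=0$ and $T=0$. Let $\psi(x)=\max\{-1,\min(x,1)\}$. Adding a scalar to a vector means adding it to every coordinate.

The law of $W$ has the global Markov property for a graph $G$ with neighbourhoods $N(j)$. The nodewise regression

$$
m_j=E(Z_j\mid W_j>0,\,W_{-j})
$$

is then a function of $Z_{N(j)}$. A *list* for taxon $j$ is an ordered set $B$ of at most $d$ other taxa. We pad $Z_B$ and $Y_B$ to length $d$ with entries $-\infty$.

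Let $\mathcal M$ be a class of functions from $[-\infty,\infty)^d$ to $[-K,K]$. We require each to be $K$-Lipschitz in the maximum norm among vectors whose infinite entries coincide. Let $\mathcal M_\epsilon\subset\mathcal M$ be a smallest $\epsilon$-net in the uniform norm, and put $H(\epsilon)=\log|\mathcal M_\epsilon|$. For a chosen $\epsilon\in[p^{-1/2},1]$ define

$$
h=H(\epsilon)+\log p,\qquad r=\epsilon^2+h/n .
$$

We treat two cases together. In the *smooth case*, $\mathcal M$ is a model for the $m_j$. In the *zero-inflated case*, the $m_j$ are not modelled: $\mathcal M$ consists of the constants in $[-K,K]$, and $\epsilon=p^{-1/2}$.

### 2.2. *Construction of the load estimator*

Draw $\omega_1,\ldots,\omega_n$ independently and uniformly from $[0,p^{-1/2})$. A *candidate* $\gamma$ consists of:

- proposed log loads $t_i\in\omega_i+p^{-1/2}\mathbb Z$;
- a set $J$ of at least $3p/4$ taxa;
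- for each $j\in J$, a list $B_j$ and a function $f_j\in\mathcal M_\epsilon$, with no taxon appearing in more than $p^{3/4}$ lists.

Set $I_{ij}=1$ if $j\in J$, $R_{ij}>0$ and, in the zero-inflated case, $R_{ik}=0$ for all $k\in B_j$. Otherwise set $I_{ij}=0$. When $I_{ij}=1$, define the residual

$$
e_{ij}=Y_{ij}+t_i-f_j(Y_{iB_j}+t_i).
$$

Two candidates are compared on the entries that both use:

$$
D(\gamma,\gamma')=\sum_{i,j:\ I_{ij}I'_{ij}=1}\psi(e_{ij}-e'_{ij})\,(e_{ij}+e'_{ij}). \tag{3}
$$

Without $\psi$ this would be a difference of residual sums of squares. Choose $\hat\gamma$ to minimize $\sup_{\gamma'}D(\gamma,\gamma')$ to within 1, and let $\hat T$ be its vector of log loads.

### 2.3. *Network recovery and differential testing*

In the smooth case, put $\hat Z_i=Y_i+\hat T_i$, and let $[z]$ denote $z$ clipped to $\pm K\log(1/r)$. Let $\mathcal F$ consist of the functions $x\mapsto f(x-v)+v$ with $f\in\mathcal M_\epsilon$, $v\in p^{-1/2}\mathbb Z$ and $|v|\le4K$. Define

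$$
Q_j(B)=\min_{f\in\mathcal F}\frac1n\sum_{i:\,R_{ij}>0}\{[\hat Z_{ij}]-f(\hat Z_{iB})\}^2 .
$$

For a threshold $\tau$, let $\hat N(j)$ be the intersection of all lists $B$ with $Q_j(B)\le\min_{B'}Q_j(B')+\tau$.

In the zero-inflated case, let $S=\{j:W_j>0\}$. The directed effect of taxon $k$ on taxon $j$ is

$$
\beta_{jk}=E(Z_j\mid S=\{j,k\})-E(Z_j\mid S=\{j\}).
$$

It compares co-culture with monoculture. It vanishes for non-adjacent taxa and is free of the unit of abundance, so it can be compared across populations.

For a third taxon $a$ and a set $B$ disjoint from $\{j,k,a\}$, consider the samples in which $j$ and $a$ are present and $B$ is absent. Let $\Delta(a,B)$ be the mean of $Y_j-Y_a$ over those containing $k$ minus its mean over the others, with empty means set to zero. Define

$$
\hat\beta_{jk}=\mathop{\rm median}_{a}\ \max_{|B|\le3d}\ \min_{|B'|\le3d}\ \Delta(a,B\cup B'),
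$$

where the median is over any fixed $4d+1$ taxa other than $j$ and $k$.

## 3. THEORETICAL PROPERTIES

### 3.1. *Assumptions*

Fix $d\ge1$, $K\ge1$ and $\kappa>0$. Throughout, $n,p\ge2$. The symbols $C,C_1,c_0,c_1,\ldots$ denote positive constants depending only on $(d,K,\kappa)$, and $C$ may change between occurrences.

*Assumption* 1. There is a set $L$ of at least $3p/4$ taxa, each of degree at most $d$, such that no taxon has more than $p^{3/4}$ neighbours in $L$.

Both $L$ and $G$ are unknown. Hubs are permitted, and the taxa outside $L$ may be densely connected.

*Assumption* 2. For $j\in L$, $E\{\exp(|Z_j|/K)\mid W_j>0,W_{-j}\}\le2$.

This implies $|m_j|\le K$, and is the counterpart of the bounded neighbourhood weight in Cai et al. (2019). Sparsity alone is insufficient. For a Gaussian random walk $Z_1,\ldots,Z_p$, the graph is a path, yet $R$ is independent of $Z_1$.

*Assumption* 3. One of the following holds.

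(a) Zero-inflated case. For every $j$, the probability that $W_j=0$, given which other taxa are present, lies in $[\kappa,1-\kappa]$.

(b) Smooth case. For $j\in L$, $m_j\in\mathcal M$. For every $j$, the conditional law of $Z_j$ given $W_{-j}$ dominates $\kappa$ times Lebesgue measure on $\{z:|z|\le(2d+4)K\}$.

Case (a) imposes no continuity on the interactions. Case (b) allows zeros but does not need them. For an example of (b), let $s(z)=\tanh z$ for finite $z$ and $s(-\infty)=0$, and let $Z$ have density proportional to

$$
\exp\Big\{-\tfrac12\sum_jz_j^2+\sum_j\theta_js(z_j)+\sum_{(j,k)\in G}\theta_{jk}s(z_j)s(z_k)\Big\}.
$$

This is an Ising model for softly dichotomized absolute abundances. If degrees and coefficients are bounded by arbitrary constants, the assumptions hold for large $p$ with $H(\epsilon)\le C\log(2/\epsilon)$. Low temperatures are thus included.

The following lemma identifies the scale. For $j\in L$, a list $B$ and $f\in\mathcal M$, put

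$$
g(u)=u+m_j-f(Z_B+u),\qquad U=\{j\}\cup N(j)\cup B .
$$

Thus $g(u)$ is the mean residual when the log load is wrong by $u$. Let $\mathcal I$ be the event that $j$ is present and, in case (a), that the rest of $U$ is absent.

LEMMA 1. *Under Assumptions 1–3 there is $q=q(d,K,\kappa)>0$ with the following property. For each $(j,B,f)$ there is $v\in[-4K,4K]$ such that, for every real $u$, the event*

$$
\mathcal E(u)=\mathcal I\cap\{|g(u)|\ge|u-v|/8\}
$$

*has conditional probability at least $q$. In case (b) the conditioning is on $W_{-U}$. In case (a), $\mathcal E(u)=\mathcal I$ and the conditioning is on which taxa outside $U$ are present.*

The list and the function may both be wrong. Even so, they can absorb only one value of the scale error.

### 3.2. *Rate of convergence and optimality*

THEOREM 1. *Suppose that Assumptions 1–3 hold.*

(i) *With probability at least $1-2/p$, $\ell(\hat T,T)\le Cr$. Consequently*

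$$
E\,\ell(\hat T,T)\le C\left\{\epsilon^2+\frac{H(\epsilon)+\log p}{n}\right\}.
$$

(ii) *Suppose that $\hat T$ is computed from an array $\tilde Y$ with the same infinite entries as $Y$. Let $\eta^2=\max_jn^{-1}\sum_i(\tilde Y_{ij}-Y_{ij})^2$, with the sum over finite entries. Then $E\,\ell(\hat T,T)\le C\{r+(E\eta^2)^{1/2}\}$.*

*Remark* 1. In case (a) the risk is at most $C\{1/p+(\log p)/n\}$. The same holds in case (b) if $H(\epsilon)=O\{\log(2/\epsilon)\}$, on taking $\epsilon=p^{-1/2}$. If $\mathcal M$ is a Hölder ball of order $\nu\ge1$ in the variables $W_k/(1+W_k)$, then $H(\epsilon)=O(\epsilon^{-d/\nu})$, which adds a term of order $n^{-2\nu/(2\nu+d)}$. Part (ii) allows measurement error, such as the use of pseudocounts when all zeros arise from undersampling.

Let $\mathcal M_0$ be the two-parameter family

$$
\theta_1\{s(x_1)+s(x_2)+s(x_3)\}+\theta_2\,s(x_1)s(x_2)s(x_3)\qquad(|\theta_1|,|\theta_2|\le1).
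$$

THEOREM 2. *Let $d\ge3$, let $K$ exceed an absolute constant, and let $\kappa$ be sufficiently small given $(d,K)$. Let $\mathcal P$ be either the class of laws satisfying Assumptions 1, 2 and 3(a), or the class of laws without zeros satisfying Assumptions 1, 2 and 3(b) for a given $\mathcal M\supset\mathcal M_0$. Then*

$$
\inf_{\tilde T}\ \sup_{\mathcal P}\ E\,\ell(\tilde T,T)\ge c_0\min\left(1,\frac1p+\frac{\log p}{n}\right),
$$

*where the infimum is over all, possibly randomized, functions of the $n$ compositions.*

*Remark* 2. Theorems 1 and 2 establish the rate (2) in case (a), and in case (b) for finite-dimensional $\mathcal M\supset\mathcal M_0$. Now suppose that $\tilde T_i$ is a fixed function of $R_i$, as with total-sum scaling or the centred log-ratio. Splitting the samples into pairs shows that its risk is at least $2/3$ of its risk at $n=2$. By Theorem 2, its maximum risk is bounded away from zero for all $n$ and $p$.

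### 3.3. *Error control for networks and differential networks*

Measure the strength of an edge by

$$
\sigma_{jk}=E\big[\{m_j-E(m_j\mid W_j>0,W_{-\{j,k\}})\}^2\,;\ W_j>0\big].
$$

THEOREM 3. *Suppose that Assumptions 1, 2 and 3(b) hold and $r\le1/3$. Take $\tau=Cr^{1/2}\log(1/r)$ with $C$ sufficiently large. With probability at least $1-3/p$, simultaneously for all $j\in L$,*

$$
\{k:\sigma_{jk}>2\tau\}\subset\hat N(j)\subset N(j).
$$

Thus, for large $p$, edges of fixed strength are recovered from $O(\log p)$ compositions at any temperature. With zeros, the directed effects can be estimated without any term in $1/p$.

THEOREM 4. *Suppose that Assumptions 1, 2 and 3(a) hold with $L=\{1,\ldots,p\}$ and $p\ge4d+3$. Let $0<\alpha<1$ and $n\ge C\log(p/\alpha)$. With probability at least $1-\alpha/2$,*

$$
\max_{j\ne k}|\hat\beta_{jk}-\beta_{jk}|\le w_n=C\{n^{-1}\log(p/\alpha)\}^{1/2}.
$$

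*For two such populations, rejecting $\beta^{(1)}_{jk}=\beta^{(2)}_{jk}$ when $|\hat\beta^{(1)}_{jk}-\hat\beta^{(2)}_{jk}|>w_{n_1}+w_{n_2}$ therefore has familywise error rate at most $\alpha$. With probability at least $1-\alpha$, it detects every difference exceeding twice this threshold.*

## 4. DISCUSSION

The quantity recovered is the load of the Markov random field. If all abundances in a host are further multiplied by an external factor, that factor leaves no trace in the composition. The estimator then returns the abundances net of it.

The results are statistical rather than computational. The load estimator involves an exhaustive search, the constants grow at least exponentially in $d$, and we report no numerical experiments. We do not know whether the rate (2) is attainable in polynomial time.

Two questions of sharpness also remain. The lower bound of order $(\log p)/n$ uses a dense core, as Assumption 1 permits; when all degrees are bounded, only the term $1/p$ is shown to be necessary. We also do not claim that the additional term for Hölder classes is optimal.

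## APPENDIX

### *Proof of Lemma 1*

In case (a), $m_j$ equals a constant $\mu_j\in[-K,K]$ on $\mathcal I$, and $f$ is constant. Hence $g(u)=u-v$ on $\mathcal I$, with $v=f-\mu_j$. The conditional probability of $\mathcal I$ is at least $\kappa^{2d+1}$.

In case (b), put $b=2dK$ and let $y$ be uniform on $[-b,b]^{U\setminus\{j\}}$. For $|u|\le4K$, let

$$
X_u=u+m_j(y_{N(j)}-u)-f(y_B),
$$

which is $g(u)$ evaluated at $Z_{U\setminus\{j\}}=y-u$. The function $f$ cancels from

$$
X_u-X_{u'}=u-u'+m_j(y_{N(j)}-u)-m_j(y_{N(j)}-u').
$$

The laws of $y_{N(j)}-u$ and $y_{N(j)}-u'$ are within total variation distance $d|u-u'|/(2b)$. Since $|m_j|\le K$, it follows that $E|X_u-X_{u'}|\ge|u-u'|/2$. Also $|X_u-X_{u'}|\le(1+K)|u-u'|$. With $q_0=1/(12+12K)$, these two bounds give

$$
\mathrm{pr}(|X_u-X_{u'}|\ge|u-u'|/4)\ge3q_0. \tag{A1}
$$

Let $\rho(u)=\sup\{x:\mathrm{pr}(|X_u|\ge x)\ge q_0\}$, so that

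$$
\mathrm{pr}\{|X_u|>\rho(u)\}\le q_0\le\mathrm{pr}\{|X_u|\ge\rho(u)\}.
$$

By (A1), $\rho(u)+\rho(u')\ge|u-u'|/4$. The function $\rho$ is Lipschitz, so it has a minimizer $v$ on $[-4K,4K]$. Then $\rho(u)\ge|u-v|/8$ on this interval.

By successive conditioning, the law of $Z_U$ given $W_{-U}$ dominates $\kappa^{|U|}$ times Lebesgue measure on $[-b-4K,b+4K]^U$. Moreover $2b\kappa\le1$. The claim for $|u|\le4K$ follows with $q=q_0(2b\kappa)^{2d+1}$.

For $|u|>4K$ we have $|g(u)|\ge|u|-2K\ge|u-v|/4$. Hence $\mathcal E(u)=\mathcal I$, which has conditional probability at least $2b\kappa\ge q$. $\square$

### *Proof of Theorem 1*

Since $\ell\le1$ and $r\ge1/p$, we may assume that $p$ is large.

*Step 1: reduction to a finite, nonrandom family.* Index candidates by their errors $u_i=t_i-T_i$. These range over the lattices $\Lambda_i=\omega_i-T_i+p^{-1/2}\mathbb Z$. Because $\omega_i$ is uniform, the lattices are independent of the abundances. We condition on them. The family of candidates is then nonrandom, and $Y_i+t_i=Z_i+u_i$.

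Let $\gamma^*$ have $J=L$, $B_j=N(j)$ and $|u_i^*|\le p^{-1/2}$. Take $f_j^*$ within $\epsilon$ of $m_j$ in case (b), and of $\mu_j$ in case (a).

For $j\in L$, put $\xi_{ij}=Z_{ij}-m_j(Z_{iN(j)})$ when $W_{ij}>0$, and $\xi_{ij}=0$ otherwise. On entries with $I_{ij}I^*_{ij}=1$, we have $e_{ij}=\xi_{ij}+g_{ij}$, where $g_{ij}$ is $g(u_i)$ for the triple $(j,B_j,f_j)$ in sample $i$. On these entries $|g^*_{ij}|\le(K+2)\epsilon$.

Below, unlabelled sums run over these entries, and $a_{ij}=\psi(g_{ij}-g^*_{ij})$. Since $x\psi(x)\ge\psi(x)^2$,

$$
D(\gamma,\gamma^*)\ge\bar D(\gamma)=\sum\big(a_{ij}^2+2a_{ij}g^*_{ij}+2a_{ij}\xi_{ij}\big).
$$

Let $V(u)=\min_{|c|\le4K}\sum_i\psi(u_i-c)^2$. We shall show that, with probability at least $1-2/p$,

$$
\bar D(\gamma)\ge c_1pV(u)-C_1npr\quad\text{for every candidate }\gamma. \tag{A2}
$$

If $|u_i|\ge4K+2$, then $a_{ij}=\mathrm{sign}(u_i)$, and $\psi(u_i-c)^2=1$ for $|c|\le4K$. Moving such a $u_i$ to a lattice point of the same sign with modulus in $[4K+2,4K+3]$ changes neither side of (A2). We may therefore assume that $|u_i|\le4K+3$, which leaves at most $Cp^{1/2}$ values for each $u_i$.

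*Step 2: wrong scales produce large mean residuals.* Let $M=\lfloor p^{1/5}\rfloor$. A *block* is a collection of $M$ triples $(j,B_j,f_j)$, with $j\in L$ and $f_j\in\mathcal M_\epsilon$, whose sets $U_j=\{j\}\cup N(j)\cup B_j$ are disjoint. There are at most $e^{CMh}$ blocks.

Fix a block. Let $v_j$ and $\mathcal E_j(u)$ be given by Lemma 1, and let $\bar v$ be a median of the $v_j$. For each $u$, at least $M/2$ members satisfy $|u-v_j|\ge|u-\bar v|$. By Lemma 1 and disjointness, the indicators of their events $\mathcal E_j(u)$ stochastically dominate independent Bernoulli variables with mean $q$. The probability that fewer than $qM/4$ of these events occur is thus at most $e^{-qM/16}$.

Call sample $i$ *bad* for the block if this happens for some admissible $u\in\Lambda_i$. Samples are independent. For an integer $n_0\ge n/p$, the probability of at least $n_0$ bad samples is at most

$$
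\big\{(en/n_0)\,Cp^{1/2}e^{-qM/16}\big\}^{n_0}\le e^{-qMn_0/17}.
$$

Take $n_0=\lceil C_2h+n/p\rceil$ with $C_2$ large. With probability at least $1-1/p$, every block then has fewer than $n_0$ bad samples. On this event, for every block and all admissible $u_1,\ldots,u_n$, the entries belonging to the block contribute at least $(qM/256)\{V(u)-n_0\}$ to $\sum\psi(g_{ij})^2$.

For any candidate, $|J\cap L|\ge p/2$. Each $U_j$ with $j\in J\cap L$ meets at most $(2d+1)(2p^{3/4}+1)$ such sets. Hence a further block can be selected greedily as long as $p/4$ taxa of $J\cap L$ remain unused. This yields at least $p/(4M)$ blocks with no response taxon in common. Therefore, simultaneously for all candidates,

$$
\sum\psi(g_{ij})^2\ge c_2p\{V(u)-n_0\},\qquad c_2=q/1024. \tag{A3}
$$

*Step 3: the noise.* Fix $\gamma$, and form a graph on $J\cap L$ by joining each $j$ to the members of $N(j)\cup B_j$. Every subgraph has average degree at most $4d$, so the graph has a proper colouring with $4d+1$ colours.

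Given all coordinates outside one colour class, the $W_{ij}$ in that class are independent. Each term $a_{ij}\xi_{ij}$ is then either omitted, or is a known multiple of $\xi_{ij}$ included precisely when $W_{ij}>0$, with $|a_{ij}|\le1$. Given also that $W_{ij}>0$, Assumption 2 implies $E\exp(x\xi_{ij})\le\exp(Cx^2)$ for $|x|\le1/(2K)$. Hölder's inequality over the colours gives a constant $\lambda>0$ such that

$$
E\exp\Big\{-\lambda\sum(2a_{ij}\xi_{ij}+a_{ij}^2/4)\Big\}\le1. \tag{A4}
$$

Put $c_3=\lambda c_2/8$. Rounding the minimizer in $V(u)$ gives $c\in p^{-1/2}\mathbb Z\cap[-4K,4K]$ with $\sum_i\psi(u_i-c)^2\le2V(u)+2n/p$. For each such $c$, the sum of $\exp\{-c_3p\,\psi(u_i-c)^2/2\}$ over admissible $u_i$ is bounded by a constant. There are at most $e^{Cph}$ choices of $(J,B,f)$. Hence

$$
\sum_\gamma\exp\{-c_3pV(u)\}\le\exp\{C(n+ph)\}.
$$

Apply Markov's inequality to (A4) and take a union bound with these weights. With probability at least $1-1/p$, for every $\gamma$,

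$$
2\sum a_{ij}\xi_{ij}\ge-\tfrac14\sum a_{ij}^2-\tfrac18c_2pV(u)-C(n+ph). \tag{A5}
$$

*Step 4: conclusion.* We have

$$
2a_{ij}g_{ij}^*\ge-a_{ij}^2/4-4(g^*_{ij})^2,\qquad a_{ij}^2\ge\psi(g_{ij})^2/2-(g^*_{ij})^2 .
$$

Also $n+ph+pn_0\le Cnpr$. Thus (A3) and (A5) imply (A2) with $c_1=c_2/8$.

The statistic (3) is antisymmetric, so (A2) gives $\sup_\gamma D(\gamma^*,\gamma)\le C_1npr$. By the definition of $\hat\gamma$,

$$
c_1pV(\hat u)-C_1npr\le D(\hat\gamma,\gamma^*)\le C_1npr+1 .
$$

Therefore

$$
\ell(\hat T,T)\le V(\hat u)/n\le Cr, \tag{A6}
$$

which proves (i).

For (ii), write the summand of $D(\gamma,\gamma^*)$ as $x\psi(x)+2\psi(x)e^*_{ij}$, where $x=e_{ij}-e_{ij}^*$. The function $x\psi(x)$ is 2-Lipschitz. Replacing $Y$ by $\tilde Y$ therefore changes the summand by at most

$$
C(1+|\xi_{ij}|)\sum_{k\in U_j:\,W_{ik}>0}|\tilde Y_{ik}-Y_{ik}| .
$$

By the Cauchy–Schwarz inequality, uniformly in $\gamma$, $D(\gamma,\gamma^*)$ changes by at most

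$$
\Xi=C\eta\sum_{j\in L}\Big\{n\sum_i(1+\xi_{ij}^2)\Big\}^{1/2}.
$$

The right-hand side of (A6) increases by at most $C\Xi/(np)$, whose expectation is at most $C(E\eta^2)^{1/2}$. $\square$

### *Proof of Theorem 2*

In each construction, every taxon is independently absent with probability $\zeta$. We take $\zeta=1/2$ in case (a) and $\zeta=0$ in case (b). The stated distributions of $Z_j$ are conditional on presence. We use the inequality $\psi(x-y)^2\le2\psi(x)^2+2\psi(y)^2$.

*The term $1/p$.* Let the $Z_j$ be independent standard normal variables. This law belongs to $\mathcal P$. Given a nonempty presence set $S$, the mean of $Z_S$ is independent of the ratios. Given the data, the $T_i$ of nonempty samples are therefore independent and normal, with variances at least $1/p$.

Split the samples into $\lfloor n/2\rfloor$ pairs, and write $u_i=\tilde T_i-T_i$. A pair $(i,i')$ contributes at least $\psi(u_i-u_{i'})^2/2$ to $n\ell$, and this has expectation at least a constant times $1/p$. This proves the first term. It also proves the theorem for bounded $p$, so assume now that $p$ is large.

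*The term $(\log p)/n$: construction.* Call the first $\lfloor p/4\rfloor$ taxa the core, and let $L$ be the rest. Let $F$ be a uniform random sign. Let the $\varepsilon_j$ be independent with the standard logistic density $\phi$, which satisfies $|\phi'/\phi|\le1$. Put $\delta^2=c_4\min\{1,(\log p)/n\}$, with $c_4$ small.

Under $P_0$, set $Z_k=F+\varepsilon_k$ in the core and $Z_j=\varepsilon_j$ in $L$. Then $P_0\in\mathcal P$, with the core as a clique. Let $Q$ be obtained from $P_0$ by adding $\delta F$ to all coordinates. This leaves $R$ unchanged and adds $\delta F$ to $T$ whenever $W\ne0$. We approximate $Q^n$ by a mixture of $n$-fold products of laws in $\mathcal P$.

For each $j\in L$ in turn, choose a triple $A_j$ uniformly from the core taxa that have been chosen fewer than 20 times. At least half of the core is always available.

Under $P_A$, the pair formed by $F$ and the core has its law under $Q$. Thus $E\{s(Z_k)\mid F\}=\varrho F$, where $\varrho$ exceeds a positive absolute constant. Put $x_k=s(Z_k)/\varrho$, and for a triple $A'=\{k,l,m\}$ define

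$$
\Gamma_{A'}=(x_k+x_l+x_m-x_kx_lx_m)/2 .
$$

This variable is bounded by an absolute constant. Since $F^2=1$,

$$
E(\Gamma_{A'}\mid F,Z_k)=F\qquad(k\in A'). \tag{A7}
$$

Given $F$ and the core, the taxa $j\in L$ are independent under $P_A$, with densities

$$
\tfrac12(1+\Gamma_{A_j})\phi(z-\delta)+\tfrac12(1-\Gamma_{A_j})\phi(z+\delta). \tag{A8}
$$

For small $c_4$, (A8) lies between $\phi/2$ and $2\phi$, and its mean $\delta\Gamma_{A_j}$ belongs to $\mathcal M_0$.

The law of $W$ factorizes over the graph in which the core is a clique and $N(j)=A_j$ for $j\in L$. The full conditional law of a core taxon is a mixture of two shifted logistic laws, with an atom if $\zeta>0$. It is reweighted by at most 20 factors, each in $[1/2,2]$. Hence Assumptions 1–3 hold, and $P_A\in\mathcal P$.

*The mixture is close to $Q^n$.* Let $\bar P=E_AP_A^n$, regarded as a joint law of the signs $F_i$ and the abundances. For one taxon in one sample, the likelihood ratio relative to $Q$ is $1+(\Gamma_{A_j}-F)\chi$, where

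$$
\chi=\frac{\phi(Z_j-\delta)-\phi(Z_j+\delta)}{2\phi(Z_j-\delta F)}
$$

on presence and $\chi=0$ on absence. Under $Q$, given $F$ and the core, $\chi$ has mean zero and a nonrandom variance $\varsigma^2\le C\delta^2$.

Apply the chain rule for Kullback–Leibler divergence, revealing first all signs and core data and then the taxa of $L$ in order. By convexity, the term for $j$ can only increase if the earlier triples are also revealed. It is then at most the corresponding expected chi-squared divergence.

Let $A'$ and $A''$ be independent copies of $A_j$ given the earlier triples. The triples are independent of the signs and core data, and samples are independent. The expected chi-squared divergence is therefore

$$
E_{A',A''}\big[1+\varsigma^2E\{(\Gamma_{A'}-F)(\Gamma_{A''}-F)\}\big]^n-1 .
$$

By (A7), the inner expectation vanishes unless $|A'\cap A''|\ge2$, which has probability at most $C/p^2$. Summing over $j$ gives, for small $c_4$,

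$$
\mathrm{KL}(\bar P\,\|\,Q^n)\le Cp^{-1}\exp(Cn\delta^2)\le Cp^{-1/2}. \tag{A9}
$$

*Conclusion.* Couple $P_0^n$ and $Q^n$ so that the compositions agree, and denote the log loads by $T^0$ and $T^Q$. Pair the samples, and let $n_*$ count the pairs of nonempty samples with opposite signs. Then $En_*\ge n/24$, and

$$
\ell(\tilde T,T^0)+\ell(\tilde T,T^Q)\ge\frac1{2n}\min_c\sum_i\psi(T_i^Q-T_i^0-c)^2\ge\frac{\delta^2n_*}{2n}.
$$

The final bound is at most $\delta^2$, so it persists if both losses are truncated at $\delta^2$. By (A9) and Pinsker's inequality, replacing $Q^n$ by $\bar P$ changes the expected truncated loss by at most $C\delta^2p^{-1/4}$. Thus the risk under $P_0$ plus the average risk under $P_A$ is at least $\delta^2/96$ for large $p$. Together with the first term, this proves the theorem. $\square$

### *Proof of Theorem 3*

By (A6) and rounding, with probability at least $1-2/p$ there is $c\in p^{-1/2}\mathbb Z\cap[-4K,4K]$ such that $n^{-1}\sum_i|\psi(\hat u_i-c)|\le Cr^{1/2}$.

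Up to a term free of $(B,f)$, the summand defining $Q_j$ is $f^2-2[\hat Z_{ij}]f$ on presence and zero on absence. Its size and its Lipschitz constant under a common shift are at most $C\log(1/r)$. Replacing $\hat Z_i$ by $Z_i+c$ therefore changes the average by at most $Cr^{1/2}\log(1/r)$.

There are at most $e^{Ch}$ choices of $(j,B,f,c)$. By Hoeffding's inequality, with probability at least $1-1/p$, all the resulting averages are within $Cr^{1/2}\log(1/r)$ of their expectations. For $j\in L$, removing the clipping changes an expectation by at most $Cr$, by Assumption 2.

Hence, up to a term free of $(B,f)$, each average is within $\tau/4$ of

$$
E\big[\{m_j+c-f(Z_B+c)\}^2\,;\ W_j>0\big].
$$

This quantity is nonnegative, and its minimum over $f$ at $B=N(j)$ is at most $\epsilon^2\le\tau/2$. So $N(j)$ is among the retained lists. If $k\notin B$, the quantity is at least $\sigma_{jk}$. So every retained list contains each $k$ with $\sigma_{jk}>2\tau$. $\square$

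### *Proof of Theorem 4*

Each presence pattern used by the estimator has probability at least $\kappa^{6d+3}$. By Chernoff's bound, with probability at least $1-\alpha/4$, every such pattern occurs in at least $\kappa^{6d+3}n/2$ samples. Condition on all presence sets.

Suppose that $a\notin N(j)\cup N(k)$, and let $B^*$ be the set of neighbours of $\{j,k,a\}$ outside this triple, so that $|B^*|\le3d$. When $B^*$ is absent, the Markov property shows that $Z_a$ has its monoculture law. Likewise $Z_j$ has its co-culture or monoculture law, according to whether $k$ is present. Thus $\Delta(a,B)$ has conditional mean $\beta_{jk}$ whenever $B\supset B^*$.

By Assumption 2, Bernstein's inequality and a union bound, all these contrasts are within $w_n$ of their means with conditional probability at least $1-\alpha/4$. On this event, choosing $B=B^*$ shows that the max–min is at least $\beta_{jk}-w_n$. Choosing $B'=B^*$ shows that it is at most $\beta_{jk}+w_n$.

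At most $2d$ of the $4d+1$ references lie in $N(j)\cup N(k)$, so the median satisfies the same bounds. The two-sample statement follows by a union bound. $\square$
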